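# Structural Fairness and Invitation Incentives Beyond Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone cooperative games in which players join by invitation along a directed acyclic graph (DAG). On forests, Zhang and Zhao showed that the permission Shapley value is efficient, makes inviting everyone a dominant strategy, and is structurally fair: an inviter earns at least as much as each invitee. It also gives a player with $a$ ancestors, counting herself, at least a $1/a$ fraction of her smallest marginal contribution.

We extend this value to all DAGs and keep the three properties. The extension guarantees the fraction $1/(a(a-1))$ for all sufficiently large $a$, and no extension with these properties can improve even the leading constant. If agreement on forests is dropped, $\Omega(1/(a\log^{3+\varepsilon}a))$ is achievable but $\Omega(1/(a\log a))$ is not. If cycles are allowed, no positive fraction can be guaranteed to invited players.

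## 1 Introduction

A project that recruits through social connections must pay both those who contribute and those who bring contributors in. Zhang and Zhao [11] modelled this as a monotone cooperative game on a DAG and proposed three requirements. *Efficiency* says that exactly the value created is paid out. *Diffusion incentive compatibility* (DIC) says that nobody gains by withholding invitations. *$\gamma$-structural fairness* ($\gamma$-SF) promises each player at least $\gamma$ times the reward of anyone she invites.

They proved all three for permission Shapley values on forests. Their treatment of DAGs leaves out structural fairness, and their DAG mechanism violates it on three players. We ask whether the forest result extends to DAGs, and at what cost.

The three requirements alone are easy to meet, since a single initial player could keep everything. We therefore measure a mechanism by the fraction of her own contribution that a player is sure to keep, as a function $h(a)$ of her number of ancestors. On forests the permission Shapley value achieves $h(a)=1/a$, the most that efficiency and 1-SF allow. Our results are as follows.

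- We extend the permission Shapley value to an efficient, DIC and 1-SF mechanism for all monotone games on all DAGs. It guarantees $h(a)=1/(a(a-1))$ for all sufficiently large $a$.
- We prove a matching impossibility. Every such extension has $h(a)\le 4/a^2$ for $a\ge3$, and for all $b\ge3$,
$$\sum_{a\ge b}h(a)\le\sum_{a\ge b}\frac1{a(a-1)}.$$
- Without agreement on forests, we achieve $h(a)=\Omega(1/(a\log^{3+\varepsilon}a))$ for any $\varepsilon>0$, and show that $\sum_a h(a)$ must converge. The same bounds hold, with $\frac12$-SF, for extensions of the winning rule of the DARPA red balloon challenge [6]. With cycles, $h(a)=0$ for all $a\ge2$.

Permission values originate with Gilles, Owen and van den Brink [2]. In that literature, 1-SF is called structural monotonicity. The conjunctive value satisfies it [10], whereas the disjunctive value satisfies only a weaker form [9]. Rahwan et al. [7] applied the Shapley value to referral trees. Shi et al. [8] and Zheng et al. [12] divide a fixed budget by breadth-first layers to encourage invitations, without requiring fairness along every edge. We know of no earlier efficient, DIC and structurally fair mechanism on DAGs with a positive guarantee.

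We borrow two standard devices. One is to track the players who depend on a given inviter, as in diffusion auctions [4]. The other is to balance a budget by charging a term to someone who cannot influence it [1].

Section 2 describes the model, and Section 3 proves the impossibility results. Section 4 constructs the rules for a single contributor. Section 5 lifts them to all monotone games.

## 2 The Model

We use the model of [11, Section 2]. A finite set $N$ of labelled players forms a DAG whose sources are the initial players. An edge $(i,j)$ means that $i$ can invite $j$. Each player reports a subset of her out-edges, and a player joins if a reported path leads to her from an initial player. Thus one invitation suffices. We do not treat the permission formulas of [11, Section 5.1].

Let $J$ be the set of players who join, and let $G$ be the reported graph on $J$. It is a *forest* if every non-initial player in it has exactly one in-neighbour. A player counts as her own ancestor and descendant, and $a_j$ is the number of ancestors of $j$ in $G$.

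A game is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$, known to the mechanism. A mechanism assigns rewards $\phi_i(G,v)$, which are zero outside $J$. We consider mechanisms defined for every finite $N$.

**Definition 2.1.** A mechanism is

- **efficient** if $\sum_i\phi_i(G,v)=v(J)$;
- **DIC** if $\phi_i(G,v)\ge\phi_i(G',v)$ whenever $G'$ results from $G$ by $i$ withholding invitations;
- **$\gamma$-SF** if $\phi_i(G,v)\ge\gamma\phi_j(G,v)$ for every edge $(i,j)$ of $G$.

Let
$$\mu_j(v)=\min_{S\subseteq N\setminus\{j\}}\big(v(S\cup\{j\})-v(S)\big)$$
be the value that $j$ adds to every coalition. In a superadditive game this is her stand-alone value $v(\{j\})$.

**Definition 2.2.** A mechanism **guarantees** a function $h\ge0$ if $\phi_j(G,v)\ge h(a_j)\mu_j(v)$ for all $G$, all $v$ and all $j\in J$.

The *query game* with holder $j$ is $\chi_j(S)=\mathbb I(j\in S)$. Here a guarantee says that the holder of the answer receives at least $h(a_j)$.

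On a forest, let $\alpha(S)$ consist of the players whose ancestors all lie in $S$. The *permission Shapley value* is the Shapley value of $v\circ\alpha$. For a positive function $f$, its *$f$-weighted* version is the weighted Shapley value [3] of $v\circ\alpha$, with weight $f(s)$ for a player at depth $s\ge0$. In a query game it divides the unit along the path to the holder in proportion to the weights. The *DARPA weights* are $f(s)=\max\{1,2^{s-1}\}$ [11, Section 4]. A mechanism **extends** one of these values if it agrees with it whenever $G$ is a forest.

The permission Shapley value guarantees $1/a$ on forests. Indeed, $j$ comes last among her ancestors with probability $1/a_j$, and she then contributes at least $\mu_j$.

Logarithms are to base 2 unless written $\ln$.

## 3 Limits of Structural Fairness in a DAG

For $1\le k\le n$, let $W(k,n)$ consist of a path $1\to2\to\cdots\to n$, a holder $j$, and edges $t\to j$ for $k\le t\le n$. Player 1 is the only initial player.

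### 3.1 The Classical Permission Values Fail

**Example 3.1.** Consider the query game on the triangle $W(1,2)$. When one invitation suffices, the DAG mechanism of [11] uses the disjunctive restriction of the game, which is the unanimity game on $\{1,j\}$. For any positive weights, $j$ is paid and her inviter 2 is not. So $\gamma$-SF fails for every $\gamma>0$.

The conjunctive value of the reported graph pays each player $1/3$. It is not DIC, because player 1 obtains $1/2$ by not inviting player 2.

### 3.2 Bounds for All Mechanisms

The following bounds use only query games. They assume neither additivity nor anonymity.

**Theorem 3.2.** *Suppose a mechanism on DAGs is efficient, DIC and $\gamma$-SF with $\gamma>0$, and guarantees $h$.*

*(i) We have $\sum_{a\ge2}h(a)\le1/\gamma$.*

*(ii) If $\gamma=1$ and the mechanism extends the permission Shapley value, then for every $b\ge3$,*
$$h(b)\le\frac1{\lfloor(b+1)^2/4\rfloor}
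\qquad\text{and}\qquad
\sum_{a\ge b}h(a)\le\frac1{b-1}=\sum_{a\ge b}\frac1{a(a-1)}.$$

*Proof.* Let $\phi$ be the rewards in $W(k,n)$. They are non-negative, because $\phi_j\ge0$ and SF carries this to all ancestors of $j$.

For $k\le t\le n$, player $t$ can produce $W(k,t)$ by inviting only $j$. In that graph she invites a holder with $t+1$ ancestors. By DIC and SF,
$$\phi_t\ge\gamma h(t+1)\qquad(k\le t\le n).\tag{1}$$

(i) Take $k=1$, sum (1), apply efficiency and let $n\to\infty$.

(ii) The graph $W(k,k)$ is a path on $k+1$ players, so DIC gives $\phi_k\ge1/(k+1)$. By 1-SF, players $1,\dots,k-1$ also receive at least this much. Hence
$$\phi_j+\sum_{t=k+1}^n\phi_t\le\frac1{k+1}.\tag{2}$$
Taking $k=b-2$, applying (1) and letting $n\to\infty$ proves the second bound.

For the first bound, take $n=b-1$ and $k=\lfloor(b-1)/2\rfloor$. Each of the $b-k$ terms on the left of (2) is at least $\phi_j\ge h(b)$, and $(k+1)(b-k)=\lfloor(b+1)^2/4\rfloor$. ∎

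In particular, if such an extension guarantees at least $1/(a(a-1))$ for all $a\ge b$, its guarantee cannot be larger at any one of these $a$.

### 3.3 Graphs with Cycles

**Proposition 3.3.** *If networks may contain cycles, then an efficient, DIC and $\gamma$-SF mechanism with $\gamma>0$ can guarantee $h$ only if $h(a)=0$ for all $a\ge2$.*

*Proof.* Take a path on $a$ players ending at the holder $j$. Add $M$ players, each with an edge from $j$ and an edge to $j$. All rewards are non-negative as before, so SF and efficiency give $\phi_j\le1/(1+\gamma M)$. By inviting nobody, $j$ obtains at least $h(a)$. Now apply DIC and let $M\to\infty$. ∎

## 4 Sharing One Unit in a Query Network

### 4.1 Funnels

We first work with the ancestors of a single holder.

**Definition 4.1.** A **funnel** is a DAG with one source, called the root, and one sink. A **pruning** by $i$ deletes a non-empty proper subset of her out-edges, and then deletes all nodes that have become unreachable. A **rule** divides one unit among the nodes of each funnel. It is DIC if no player gains by a pruning, and $\gamma$-SF is defined as before.

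A pruning leaves a funnel with the same root and sink. We write $n$ for the number of nodes, and primes refer to the pruned funnel.

The *level* of a node is the largest number of nodes on a path from the root to her. Sort the nodes by level. Within a level, put those with at least two in-neighbours first, and break remaining ties by label. This gives a topological order $u_1,\dots,u_n$, and we call $t$ the *position* of $u_t$.

Let $D(u)$ be the set of nodes that become unreachable when all out-edges of $u$ are deleted. Put $d(u)=|D(u)|$ and $y(u)=n-d(u)$.

**Lemma 4.2.** *Consider a pruning by $i$.*

*(a) Every node that is not a proper descendant of $i$ survives, with the same level and in-neighbours. The position of $i$ does not decrease. If it is unchanged, so is the sequence of nodes before her.*

*(b) If $u=i$ or $i\in D(u)$, then $y'(u)=y(u)$.*

*(c) If $u$ is not a descendant of $i$ and $i\notin D(u)$, then $y'(u)\le y(u)$ and $d'(u)\ge d(u)$.*

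*Proof.* (a) No path to such a node uses an out-edge of $i$. This applies to $i$ and to all nodes before her, so they keep their relative order.

(b) The number $y(u)$ counts the nodes reachable without out-edges of $u$. The paths concerned use no out-edge of $i$.

(c) Deleting edges cannot increase $y(u)$. Let $z\in D(u)$, and suppose a path from the root to $z$ contains $i$. Its part after $i$ avoids $u$, and its part up to $i$ can be replaced by one that avoids the out-edges of $u$. This contradicts $z\in D(u)$. So $z$ survives and lies in $D'(u)$. ∎

If money could be left unspent, we could pay $w_t$ to position $t$, for any non-increasing sequence $w\ge0$ with sum at most one. By Lemma 4.2(a) this is DIC and 1-SF.

The difficulty is the remainder $\sum_{t>n}w_t$. It shrinks as players join, so a player who receives it may prefer to withhold invitations. The sink cannot do so, but SF limits what she may receive.

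### 4.2 Returning the Unspent Budget

The next lemma passes such a remainder among logarithmically many leading positions.

**Lemma 4.3.** *Let $m\ge2$. Let $F:\{1,2,\dots\}\to[0,1]$ be convex and non-increasing, with $F(n)=0$ for $n\ge2^{m-1}$. There are transfers $z_i$, defined on every funnel, such that:*

1. *$\sum_i z_i=F(n)-1$;*
2. *$-6\le z_i\le3$, and $z_i=0$ after position $m+1$;*
3. *$z'_i\le z_i$ for every pruning by $i$ that leaves her position unchanged.*

*Proof.* **Construction.** The *spine* is the longest prefix $u_1,\dots,u_L$ with $L\le m$ in which each $u_t$ is the only node of level $t$ and, if $t>1$, has $u_{t-1}$ as her only in-neighbour. Write $d_t=d(u_t)$ and $y_t=y(u_t)$. For $t<L$, put
$$x_t=y_{t+1}-y_t-1=d_t-d_{t+1}-1\ge0.$$
This counts the nodes of $D(u_t)$ outside $D(u_{t+1})\cup\{u_{t+1}\}$. For $t<m$, define the concave function
$$c_t(s)=\min\{2,\;s/2^{m-t-1}\}\qquad(s\ge0).$$
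Spine players receive
$$z_{u_1}=q_1,\qquad z_{u_t}=q_t-c_{t-1}(x_{t-1})\quad(2\le t\le L).$$
The numbers $q_t$ and the other transfers depend on how the spine ends. Transfers not mentioned are zero.

*Full case: $L=m$.* Put $\delta_t=d_t-(m-1-t)$ for $t\le m$. Then $\delta_m\ge1$ and $\delta_t=x_t+\delta_{t+1}$. Set $q_m=-1$ and $r_1=F(n)$, and for $t<m$ set
$$q_t=\min\{c_t(\delta_t),\;c_t(x_t)+r_t\},\qquad r_{t+1}=r_t-\big(q_t-c_t(x_t)\big).$$

*Merge case: $L<m$, and either $n=L$ or $u_{L+1}$ has at least two in-neighbours.* Set $q_t=c_t(x_t)$ for $t<L$, and
$$q_L=c_L(d_L)+F(y_L)-1.$$
If $n>L$, also set $z_{u_{L+1}}=F(n)-F(y_L)-c_L(d_L)$.

*Fork case: $L<m$ and $u_{L+1}$ has exactly one in-neighbour.* Since the spine stops, level $L+1$ also contains $u_{L+2}$. By the tie-breaking rule, both nodes have $u_L$ as their only in-neighbour. Set $q_t=c_t(x_t)$ for $t<L$, and $q_L=c_L(d_L)$. The function
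$$\Phi(s)=F(s)-c_L(s-y_L)\qquad(s\ge y_L)$$
is convex and non-increasing, with values in $[-2,1]$. Set
$$z_{u_{L+1}}=\Phi(y_{L+1})-4,\qquad z_{u_{L+2}}=\Phi(n)-\Phi(y_{L+1})+3.$$

**Property 1.** In the merge and fork cases the terms cancel to $F(n)-1$.

In the full case the sum is $F(n)-r_m-1$, and $1\ge r_1\ge\dots\ge r_m\ge0$. We must show that $r_m=0$, which is clear if $F(n)=0$. Otherwise $\delta_1<n<2^{m-1}$. Since $\delta_m\ge1$, some $t<m$ has
$$\delta_t<2^{m-t}\quad\text{and}\quad\delta_{t+1}\ge2^{m-t-1}.$$
The function $c_t$ is linear on $[0,2^{m-t}]$, so
$$c_t(\delta_t)-c_t(x_t)=\delta_{t+1}/2^{m-t-1}\ge1.$$
Hence $r_{t+1}=0$, and so $r_m=0$.

**Property 2.** Every $q_t$ lies in $[-1,2]$, so spine transfers lie in $[-3,2]$. The extra transfer in a merge lies in $[-3,0]$. The two extra transfers in a fork lie in $[-6,-3]$ and $[0,3]$, respectively. No position after $m+1$ is used.

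**Property 3.** Let $i=u_t$ both before and after the pruning. By Lemma 4.2(a), the nodes $u_1,\dots,u_t$ are unchanged, as are their levels and in-neighbours. In particular, each level smaller than hers contains the same nodes as before. There are three situations.

*(A) Player $i$ is off the spine before pruning.* The first $L$ levels and the node $u_{L+1}$ are unchanged, and all nodes of level $L+1$ keep their level. So $L$ and the case are unchanged. Her transfer is zero in both funnels unless she has one of the following roles.

- She is $u_{L+1}$ in a merge. An earlier spine node than $u_L$ invites her, so $i\notin D(u_L)$. Lemma 4.2(c) gives $y'_L\le y_L$ and $d'_L\ge d_L$. Her transfer $F(y_L+d_L)-F(y_L)-c_L(d_L)$ is non-increasing in $d_L$ and, by convexity, non-decreasing in $y_L$.
- She is $u_{L+1}$ in a fork. By Lemma 4.2(b), $y_L$ and $y_{L+1}$ are unchanged, and hence so is her transfer.
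- She is $u_{L+2}$ in a fork. Again $y_L$, and hence $\Phi$, is unchanged. Apply Lemma 4.2(c) with $u=u_{L+1}$, and argue as in the merge with $\Phi(y_{L+1}+d_{L+1})-\Phi(y_{L+1})$.

*(B) She is on the spine before pruning, but not after.* Then $L'=t-1<m$, and she has one in-neighbour. So she is $u_{L'+1}$ in a fork, and $z'_i\le-3\le z_i$.

*(C) She is on both spines.* By Lemma 4.2(b), $y_1,\dots,y_t$ are unchanged. Her deduction is therefore unchanged, and it suffices to prove $q'_t\le q_t$. This is immediate for $t=m$. For $t<m$, the definitions give
$$q'_t\le c_t(d'_t),\qquad d'_t=n'-y_t\le d_t,\qquad q_t\ge c_t(x_t)\ \text{ if }t<L.\tag{3}$$

*(C1) $t=L$, in a fork.* Here $q_t=c_t(d_t)$, so (3) suffices.

*(C2) $t=L$, in a merge.* Since $i$ is not the sink, $e=u_{L+1}$ exists. She is invited by $i$ and by an earlier spine node. Deleting $(i,e)$ would leave $e$ at a level at most $L$, which is impossible because $i$ remains on the spine. So $e$ keeps her level and in-neighbours, and the pruned funnel is also a merge with $L'=L$. The formula for $q_L$ gives $q'_L\le q_L$.

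*(C3) $t<L$, and $(i,u_{t+1})$ is deleted.* Then $u_{t+1}$ and all of $D(u_{t+1})$ disappear. Thus $n'\le y_{t+1}-1$ and $d'_t\le x_t$, so (3) suffices.

*(C4) $t<L$, and $(i,u_{t+1})$ is kept.* A longest path to any later node meets every level up to that node's, so it uses this edge. Hence all nodes survive with their levels. It follows that $n'=n$ and $L'\ge L$. Also $y'_{t+1}\le y_{t+1}$, so $x'_t\le x_t$.

If the pruned funnel is not full, then $q'_t=c_t(x'_t)\le q_t$.

If both funnels are full, then $\delta_t$ and $r_t$ are unchanged, since they depend only on $n,y_1,\dots,y_t$. The formula for $q_t$ is non-decreasing in $x_t$, so $q'_t\le q_t$.

Finally, suppose that only the pruned funnel is full. Then $u_{L+1}$ is alone in her level, and the original spine stopped because of an edge $(i,u_{L+1})$. All nodes of level at least $L+1$ are reachable through that edge. Thus $D(u_{t+1})\subseteq\{u_{t+2},\dots,u_L\}$, and $d_{t+1}\le m-t-2$. It follows that
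$$x_t\ge d_t-(m-1-t)=\delta'_t,$$
and $q'_t\le c_t(\delta'_t)\le c_t(x_t)=q_t$. ∎

### 4.3 A Nearly Equal Share for Everyone

We combine these transfers over all scales. Fix $\varepsilon>0$, and put
$$\eta(n)=\frac1{n\log^{3+\varepsilon}(2n)}.$$

**Theorem 4.4.** *There is a DIC and 1-SF rule $p$ that gives every node of an $n$-node funnel at least $\kappa\,\eta(n)$, where $\kappa>0$ depends only on $\varepsilon$.*

*Proof.* For each integer $K\ge2$, let
$$\lambda_K=\frac1{K\log^{3+\varepsilon}K},\qquad F_K(n)=\max\{0,1-n/K\},\qquad m_K=\lceil\log K\rceil+1.$$
Let $z^K$ be the transfers of Lemma 4.3 for $F_K$ and $m_K$. Define the absolutely convergent sums
$$w_t=\sum_{K\ge\max\{t,2\}}\frac{\lambda_K}{K},\qquad Z_i=\sum_{K\ge2}\lambda_Kz^K_i,\qquad \Lambda_t=\sum_{K:\,m_K+1\ge t}\lambda_K.$$
The sequences $w$ and $\Lambda$ are non-increasing, and $-6\Lambda_t\le Z_{u_t}\le3\Lambda_t$.

The sum defining $\Lambda_t$ runs over $K>2^{t-3}$, so $\Lambda_t=O(t^{-2-\varepsilon})$. On the other hand, $w_t-w_{t+1}=1/(t^2\log^{3+\varepsilon}t)$ for $t\ge2$. This exceeds $9\Lambda_t$ for all but finitely many $t$. We can therefore choose a constant $A>0$ with
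$$A\,3^{-t}+w_t-w_{t+1}\ge9\Lambda_t\qquad\text{for all }t\ge1.\tag{4}$$

Let $g_t=2\cdot3^{-t}$ for $t<n$, and let $g_n=3\cdot3^{-n}$. Define
$$p_{u_t}=g_t+\frac{w_t+Z_{u_t}}A.$$
The $g_t$ sum to one. Moreover,
$$\sum_{t\le n}w_t=\sum_K\lambda_K\big(1-F_K(n)\big)=-\sum_iZ_i,$$
so $p$ distributes exactly one unit.

Put $\beta_t=3^{-t}+(w_{t+1}+3\Lambda_t)/A$. By (4), position $t$ receives at least $\beta_t$ in every funnel. Every later position receives at most $\beta_t$ in every funnel. This proves 1-SF, and it shows that a pruning which increases a player's position cannot help her.

If her position is unchanged, then so are $g_t$ and $w_t$, because she is not the sink. By Lemma 4.3, $Z_i$ does not increase. Hence $p$ is DIC.

Finally, every node receives at least $w_{n+1}/A$. The terms $n<K\le2n$ show that $w_{n+1}\ge\eta(n)/4$. ∎

### 4.4 Keeping the Rules on Paths

If a funnel is not a path, follow it from the root to the first node with at least two out-neighbours. This node is $u_k$ for some $k\le n-2$, and all later nodes are her descendants. We call $k$ the *branching position*.

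When $k\ge2$, the root has no pruning and can hold the remainder herself. When $k=1$, we use Theorem 4.4.

**Theorem 4.5.** *There is a non-negative, DIC and 1-SF rule that splits equally on paths and, for $n\ge2$, gives the sink at least*
$$\min\left\{\frac1{n(n-1)},\;\frac\kappa2\,\eta(n)\right\}.$$

*Proof.* On a path, split equally. If $k=1$, give $1/2$ to the root and divide the other half by $p$. If $k\ge2$, pay position $t$ the amount
$$\begin{cases}1/(k+1)&\text{if }t\le k,\\ 1/(t(t+1))&\text{if }k<t<n,\\ 1/(n(n-1))&\text{if }t=n,\end{cases}$$
and give the root an additional $(n-2)/(n(n-1))$. These amounts sum to one by telescoping. Since $n\ge4$, the root receives at most $1/3+1/6=1/2$.

In every case the payments are non-increasing in position, and the sink receives at least the stated amount. It remains to prove DIC. A path has no pruning.

Suppose $k=1$. If also $k'=1$, use DIC of $p$. Otherwise the root has pruned to a path or to a funnel with $k'\ge2$. She then receives at most $1/2$, and she had at least $1/2$ before.

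Suppose $k\ge2$. Players before $u_k$ cannot prune. A pruning by $u_k$ leaves either a path with at least $k+1$ nodes or a funnel with $k'\ge k$, so she receives at most $1/(k+1)$. A later player cannot change $k$ or decrease her position, so she cannot gain either. ∎

The same construction adapts to the DARPA rule. On an $n$-node path, that rule pays $2^{1-n}$ to the root and $2^{t-n-1}$ to position $t\ge2$.

**Proposition 4.6.** *There is a non-negative, DIC and $\frac12$-SF rule that agrees with the DARPA rule on paths and gives the sink $\Omega(\eta(n))$.*

*Proof.* If $k=1$, give $3/4$ to the root and divide the rest by $p$. If $k\ge2$, pay $2^{t-k-2}$ to positions $2\le t\le k$, pay $w_t/(4\sum_{s\ge1}w_s)$ to positions $t>k$, and give the rest to the root. Here $\sum_sw_s=\sum_K\lambda_K$ is finite.

When $k\ge2$, player $u_k$ receives $1/4$, the later players receive at most $1/4$ in total, and the root receives between $1/4$ and $3/4$. Thus $\frac12$-SF holds on every edge. The bound for the sink follows from $w_n\ge\eta(n)/4$ and Theorem 4.4.

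DIC follows as in Theorem 4.5. A root who prunes to one out-neighbour receives at most $3/4$. For $k\ge2$, a pruning by $u_k$ leaves her at most $1/4$, and later players cannot improve their positions. ∎

## 5 From Query Networks to Monotone Games

### 5.1 The Sweep Value

We next extend every depth-weighted permission Shapley value to DAGs with its fairness intact, at first without a guarantee. Players arrive at random times, as in the usual representation of weighted Shapley values [3, 5]. Only players with a unique invitation path collect payments. Each collects the value that has accumulated since the previous collection.

Fix a positive weight function $f$, and give each player $i$ an independent uniform number $\xi_i\in(0,1)$. A path $i_0,\dots,i_r$ from a source is *open* at time $\tau$ if $\xi_{i_s}\le\tau^{f(s)}$ for every $s$.

Let $P(\tau)$ be the set of endpoints of open paths. Let $C(\tau)$ consist of $P(\tau)$ and all descendants of players who have at least two in-neighbours in $P(\tau)$. Both sets grow with $\tau$ and with the graph.

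Let $U$ be the set of players with exactly one path from the sources. It contains all ancestors of its members. For $i\in U$ at depth $s$, put $\omega_i=f(s)$ and $\tau_i=\xi_i^{1/\omega_i}$. These times are almost surely distinct.

Call $i\in U$ a *collector* if $\tau_i$ exceeds the times of all her proper ancestors. Let $B_i=C(\tau_g)$, where $g$ is the last collector before $i$. If there is none, let $B_i=\emptyset$.

**Definition 5.1.** The **sweep value** is
$$\psi_i(G,v)=\mathbb E\Big[\mathbb I(i\text{ is a collector})\,\big(v(C(\tau_i))-v(B_i)\big)\Big]$$
for $i\in U$, and zero otherwise.

**Theorem 5.2.** *For monotone games on DAGs, the sweep value is non-negative, additive in $v$, efficient and DIC. It extends the $f$-weighted permission Shapley value. It is $\gamma$-SF whenever $f(s)\ge\gamma f(s+1)$ for all $s$.*

*Proof.* Non-negativity and additivity are immediate.

(i) *Efficiency.* The last member of $U$ to arrive is a collector, and $U\subseteq P(\tau)$ at her time $\tau$. For any player outside $U$, take her topologically first ancestor outside $U$. That ancestor has at least two in-neighbours, all in $U$. Hence $C(\tau)=J$, and the payments telescope to $v(J)$.

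(ii) *Forests.* Here $C(\tau)=\alpha(\{i:\tau_i\le\tau\})$, and this set changes only when a collector arrives. So the payments are the marginal contributions in $v\circ\alpha$. The variables $-\ln\tau_i$ are independent exponentials with rates $\omega_i$. The arrival order is therefore generated from last to first with probabilities proportional to the weights, as in the weighted Shapley value.

(iii) *DIC.* Let $i$ withhold invitations, and keep the same random numbers. This affects neither her membership of $U$ nor whether she is a collector. Suppose she is one. Clearly $C'(\tau_i)\subseteq C(\tau_i)$.

For $\tau<\tau_i$, no open path contains $i$. Hence $P'(\tau)=P(\tau)$, and the same players have at least two in-neighbours in this set. None of them is an ancestor of $i$, since $i\in U$, so their descendants are unchanged. Thus $C'(\tau)=C(\tau)$.

Every collector before $i$ keeps her unique path and remains a collector. Therefore $B_i\subseteq B'_i$, and the payment to $i$ does not increase.

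(iv) *Fairness.* We adapt the exchange argument of [11, Theorems 3.7 and 3.10]. Consider an edge $(i,j)$. If $j\notin U$, then $\psi_j=0$. Otherwise $i\in U$ is the only in-neighbour of $j$.

Fix all random numbers except $\xi_i$ and $\xi_j$. Let $\tau\in(0,1)$ exceed the times of all proper ancestors of $i$. Compare the events
$$\text{I}:\ \tau_i<\tau_j=\tau,\qquad\qquad\text{II}:\ \tau_j<\tau_i=\tau.$$
Their densities in $\tau$ are $\omega_j\tau^{\omega_i+\omega_j-1}$ and $\omega_i\tau^{\omega_i+\omega_j-1}$, respectively. Player $j$ collects exactly in events of type I, and $i$ collects in all events of type II. The set $C(\tau)$ is the same in both.

In II, no path that is open before $\tau$ contains $i$ or $j$. Such a path is open at the same time in I, and every earlier collector in II is also one in I. Hence $B_i^{\mathrm{II}}\subseteq B_j^{\mathrm I}$, whatever the smaller of the two times is in each event.

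So the payment to $i$ in II is at least the payment to $j$ in I. Integration gives $\psi_i\ge(\omega_i/\omega_j)\psi_j\ge\gamma\psi_j$. ∎

### 5.2 Putting the Two Parts Together

For $X\subseteq N$, let $G[X]$ be the subgraph of $G$ induced by the players with a descendant in $X$. Its sources are initial players.

**Lemma 5.3.** *Let $G'$ result from $i$ withholding invitations, and suppose $i\in G'[X]$. Then $G'[X]$ is obtained from $G[X]$ by deleting the withheld edges and the nodes no longer reachable from its sources.*

*Proof.* The graph $G[X]$ contains all ancestors of its nodes, so their reachability can be tested within it. It remains to show that each surviving node of $G[X]$ still reaches $X$. If her old path to $X$ uses no out-edge of $i$, that path survives. Otherwise she still reaches $i$, who reaches $X$. ∎

A player is *null* if all her marginal contributions are zero. A *free rider* is a player all of whose descendants, including herself, are null. We can now state the main result.

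**Theorem 5.4.** *Fix $\varepsilon>0$. There are three mechanisms for all monotone games on all DAGs, each non-negative, efficient and DIC, and each paying nothing to free riders, with the following properties.*

*(i) The first is 1-SF and extends the permission Shapley value. It guarantees $\min\{1/(a(a-1)),\,\kappa\eta(a)/2\}$ for $a\ge2$, which equals $1/(a(a-1))$ for all sufficiently large $a$.*

*(ii) The second is 1-SF and guarantees $\kappa\eta(a)$.*

*(iii) The third is $\frac12$-SF, extends the permission Shapley value with DARPA weights, and guarantees $\Omega(\eta(a))$.*

*Proof.* Write
$$v=v^\circ+\sum_{j\in N}\mu_j(v)\chi_j.$$
By the definition of $\mu_j$, the game $v^\circ$ is monotone. Let $X$ be its set of non-null players.

For $j\in J$, turn $G[\{j\}]$ into a funnel $H_j$ by adding edges from its least-labelled source to its other sources. This funnel has $a_j$ nodes and sink $j$.

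Let $\rho$ be the rule of Theorem 4.5, Theorem 4.4 or Proposition 4.6, for (i), (ii) or (iii) respectively. Use $f\equiv1$ in (i) and (ii), and the DARPA weights in (iii). Define
$$\phi_i(G,v)=\psi_i(G[X],v^\circ)+\sum_{j\in J}\mu_j(v)\,\rho_i(H_j),\tag{5}$$
where a player outside a subgraph receives zero from that term. All terms are non-negative.

*Efficiency.* Players in $J$ outside $G[X]$ are null in $v^\circ$. So the first term distributes $v^\circ(J)$, and the others distribute $\sum_{j\in J}\mu_j(v)$.

*DIC.* Consider each term separately. If withholding removes $i$ from the relevant subgraph, she gets zero from that term. Otherwise Lemma 5.3 applies. For the first term we then use Theorem 5.2. For the term of $j$, the sources and the added edges are unchanged, so $H'_j$ is either $H_j$ or a pruning of it by $i$.

*Fairness.* If the head of an edge lies in one of the subgraphs, so does the whole edge, and that term satisfies the required inequality. Otherwise the head gets zero from that term.

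*Guarantee and free riders.* Player $j$ receives at least $\mu_j(v)\rho_j(H_j)$. A null player of $v$ has $\mu_j=0$ and lies outside $X$, so free riders receive nothing.

*Extension.* Let $G$ be a forest. Removing the players outside $G[X]$ changes neither $v^\circ\circ\alpha$ nor the weights of the remaining players. By Theorem 5.2, the first term is the $f$-weighted permission Shapley value of $v^\circ$. Each $H_j$ is a path, so in (i) and (iii), $\rho(H_j)$ is the same value of $\chi_j$. That value is linear in the game, which completes the proof. ∎

## 6 Conclusion

The permission Shapley value has an efficient, DIC and 1-SF extension to DAGs. By Theorems 3.2 and 5.4, the best guarantee of such an extension is $1/(a(a-1))$ for large $a$, in the sense that no tail sum of this guarantee can be increased. The quadratic loss comes from keeping the equal split on paths. Without that requirement, the guarantee is within a polylogarithmic factor of $1/a$.

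Three questions remain open. First, the constant $A$ in (4) is very large, and so is the threshold in Theorem 5.4(i). We do not know whether $1/(a(a-1))$ is attainable for every $a\ge2$. Second, for unrestricted mechanisms there is a gap between the exponents $1$ and $3+\varepsilon$ of the logarithm. Third, mechanism (5) is not additive in $v$, and it uses the game on all of $N$, as the model of [11] permits. The sweep value is additive and evaluates only coalitions of joined players, but it pays nothing to players with several invitation paths. We do not know whether an additive extension can attain the optimal guarantee.
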